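# A Simple Proof of Generalization Bounds for Uniformly Stable Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learning algorithm is $\gamma$-uniformly stable if replacing one training example changes its loss at every point by at most $\gamma$. For $n$ samples and losses in $[0,1]$, Feldman and Vondrák (2018) proved that the estimation error of such an algorithm has second moment $O(\gamma^2+1/n)$, and is $O(\sqrt{(\gamma+1/n)\log(2/\delta)})$ with probability at least $1-\delta$. Existing proofs of the tail bound go through differential privacy, McDiarmid's inequality, or estimates of higher moments.

We derive both bounds, with their original constants, from one orthogonality identity. The new step is a recurrence for tail probabilities, obtained by applying the identity to an indicator function. The whole proof takes about a page and invokes no concentration inequality. As an independent supplement, we give a short proof of the recently established optimal tail bound, with much smaller constants.

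## 1 Introduction

We study how far the training loss of a learning algorithm can be from its loss on fresh data. The difficulty is that the same examples are used to choose the model and to evaluate it, so the training loss is an average of dependent terms. Bousquet and Elisseeff [BE02] proposed to control this dependence through uniform stability.

As in [FV18], we describe the algorithm by a measurable function $M\colon Z^n\times Z\to[0,1]$. The value $M(\bar s,z)$ is the loss at $z$ of the model trained on $\bar s=(s_1,\dots,s_n)$.

**Definition 1.1.** $M$ has *uniform stability* $\gamma$ if $|M(\bar s,z)-M(\bar s',z)|\le\gamma$ whenever $z\in Z$ and the datasets $\bar s,\bar s'$ differ in at most one position.

For a distribution $\mathcal P$ on $Z$, write $\mathcal E_{\mathcal P}[M(\bar s)]\doteq\mathbb E_{z\sim\mathcal P}[M(\bar s,z)]$. The *estimation error* is
$$\Delta_{\bar s}(M)\doteq\mathcal E_{\mathcal P}[M(\bar s)]-\frac1n\sum_{i=1}^nM(\bar s,s_i).$$

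The analysis in [BE02] gives a second moment of order $\gamma+1/n$ and sub-Gaussian tails at scale $\gamma\sqrt n+1/\sqrt n$. The tail bound says nothing when $\gamma\approx1/\sqrt n$, which is the usual regime in stochastic convex optimization. Feldman and Vondrák improved both estimates.

**Theorem 1.2 ([FV18]).** *Suppose that $M\colon Z^n\times Z\to[0,1]$ has uniform stability $\gamma$. For every distribution $\mathcal P$ on $Z$ and every $\delta\in(0,1)$,*
$$\mathbb E_{\bar s\sim\mathcal P^n}\big[\Delta_{\bar s}(M)^2\big]\le16\gamma^2+\frac2n,\tag{1}$$
$$\Pr_{\bar s\sim\mathcal P^n}\left[\Delta_{\bar s}(M)\ge8\sqrt{\Big(2\gamma+\frac1n\Big)\ln(8/\delta)}\right]\le\delta.\tag{2}$$

Several routes to eq. (2) are known, at least up to constants.

- The original proof reduces the tail to the expected maximum of many independent copies of the error. It selects a nearly worst copy with the exponential mechanism, and then proves a generalization lemma for differentially private selection.
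- The simplest route we know of is the dataset size reduction in [FV19]. One splits the sample into blocks of a tuned size, applies McDiarmid's inequality to each block conditionally on the others, and recombines the dependent blocks.
- The stronger moment bounds of Nguyen-Cung and Nguyen [NN26a, NN26b] imply both parts of the theorem up to constants. Their proofs take several pages.

### 1.1 Our Results

We give a direct proof of Theorem 1.2, contained entirely in Sections 2–4. It uses nothing beyond Fubini's theorem and the inequalities $1-t\le e^{-t}$ and $(a+b)^2\le2a^2+2b^2$. With $\beta\doteq2\gamma+1/n$, it yields eq. (2) in the sharper form
$$\Pr_{\bar s\sim\mathcal P^n}\left[\Delta_{\bar s}(M)\ge2\sqrt{\beta\ln(1/\delta)}+5\beta\right]\le\delta.\tag{3}$$

**Our techniques.** Following [FV18, FV19], we replace the estimation error by a leave-one-out version $G=\frac1n\sum_ig_i$. Each $g_i$ is orthogonal to every function that does not depend on $s_i$. It is known that this gives the second moment. Section 4 is the argument of [FV18] in the compact form due to Bousquet, Klochkov and Zhivotovskiy [BKZ20], and we claim no novelty for it.

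Our observation is that the same orthogonality gives the tail just as quickly. On the event $\{G\ge t\}$, the $g_i$ average at least $t$. Yet $g_i$ integrates to zero over any event that does not depend on $s_i$, and $\{G\ge t\}$ differs from such an event only inside the layer $\{t\le G<t+2\beta\}$. This layer must therefore hold at least a $t$ fraction of the tail:
$$\Pr[G\ge t+2\beta]\le(1-t)\Pr[G\ge t].$$
Iterating gives eq. (3). This one inequality replaces the independent copies and private selection of [FV18]. It equally replaces the blocks of [FV19], along with the martingale and exponential-moment arguments behind McDiarmid's inequality.

**The optimal rate.** Eq. (2) is no longer the best known tail bound. It was shown in [NN26a] that $\|\Delta_{\bar s}(M)\|_p\le33p\gamma+\sqrt{2p/n}$ for all $p\ge2$. In Section 5 we show that the corresponding tail bound also has a short proof. That section plays no part in the proof of Theorem 1.2.

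**Theorem 1.3.** *In the setting of Theorem 1.2, for every $\lambda\ge0$ with $2\gamma\lambda<1$,*
$$\mathbb E_{\bar s\sim\mathcal P^n}\big[e^{\lambda\Delta_{\bar s}(M)}\big]\le\frac{e^{\lambda^2/(8n)}}{1-2\gamma\lambda}.\tag{4}$$
*Consequently,*
$$\Pr_{\bar s\sim\mathcal P^n}\left[\Delta_{\bar s}(M)\ge4\gamma\ln(2/\delta)+\sqrt{\frac{\ln(2/\delta)}{2n}}\right]\le\delta.\tag{5}$$

### 1.2 Additional related work

Testing a random variable against a function of itself is the basic move in Stein's method for concentration [Cha07]. Arratia and Baxendale [AB15] iterate a recurrence for tail probabilities in the setting of bounded size-bias couplings. Lemma 3.1 is in the spirit of these works, although we have not seen it used for stability.

According to [FV19], the rate in eq. (2) was also re-derived by its authors in other ways, and by Weinberger and Rakhlin through the moment generating function. We know those derivations only from that account. Tail bounds linear in $\gamma$, up to factors logarithmic in $n$, were proved in [FV19] and sharpened in [BKZ20]. The latter recovers eq. (2) up to a factor of order $\sqrt{\log n}$. The last logarithm was removed in [NN26a]. Matching lower bounds and an extension to Hilbert spaces appear in [NN26b].

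## 2 Preliminaries

In Sections 2–4, probabilities and expectations are over $\bar s\sim\mathcal P^n$, and all functions are bounded and measurable. We abbreviate $\Delta_{\bar s}(M)$ to $\Delta$ and keep the notation $\beta=2\gamma+1/n$.

Fix any point $z_0\in Z$. Let $\bar s^{\,i}$ be $\bar s$ with its $i$-th element replaced by $z_0$. For $f\colon Z^n\to\mathbb R$, let $f^i(\bar s)\doteq f(\bar s^{\,i})$, so that $f^i$ does not depend on $s_i$.

Call a function $g$ *$i$-centered* if its mean over $s_i\sim\mathcal P$ is zero for every setting of the other elements. Integrating over $s_i$ first gives the identity behind both bounds:
$$\mathbb E[g\,f]=\mathbb E[g\,(f-h)]\qquad\text{if $g$ is $i$-centered and $h$ does not depend on $s_i$.}\tag{6}$$

We will apply it to the leave-one-out errors
$$g_i(\bar s)\doteq\mathcal E_{\mathcal P}[M(\bar s^{\,i})]-M(\bar s^{\,i},s_i),\qquad G\doteq\frac1n\sum_{i=1}^ng_i.$$

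**Lemma 2.1.** *For every $i$ and every $j\ne i$:*

*(a) $g_i$ and $g_i^j$ are $i$-centered;*

*(b) $|g_i|\le1$ and $|g_i-g_i^j|\le2\gamma$;*

*(c) $|\Delta-G|\le2\gamma$ and $|G-G^i|\le\beta$.*

*Proof.* Both functions in (a) have the form $\mathcal E_{\mathcal P}[M(\bar u)]-M(\bar u,s_i)$ for a dataset $\bar u$ that does not involve $s_i$. This proves (a).

For any dataset $\bar u$, this expression lies in $[-1,1]$, and it moves by at most $2\gamma$ when one element of $\bar u$ is replaced. This gives (b) and, after averaging over $i$, the bound $|\Delta-G|\le2\gamma$.

Finally, $|g_i-g_i^i|=|M(\bar s^{\,i},z_0)-M(\bar s^{\,i},s_i)|\le1$. Together with (b), this gives $|G-G^i|\le(1+2\gamma(n-1))/n\le\beta$. $\square$

## 3 Exponential Tails from a Recurrence

Let $p(t)\doteq\Pr[G\ge t]$. We apply eq. (6) to the indicator of this event.

**Lemma 3.1.** *For every $t\ge0$, we have $p(t+2\beta)\le(1-t)\,p(t)$.*

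*Proof.* Since $|G-G^i|\le\beta$,
$$\mathbf 1[G\ge t+2\beta]\ \le\ \mathbf 1[G^i\ge t+\beta]\ \le\ \mathbf 1[G\ge t].$$
The middle indicator does not depend on $s_i$. By eq. (6) and $g_i\le1$,
$$t\,p(t)\le\mathbb E\big[G\cdot\mathbf 1[G\ge t]\big]=\frac1n\sum_{i=1}^n\mathbb E\Big[g_i\cdot\big(\mathbf 1[G\ge t]-\mathbf 1[G^i\ge t+\beta]\big)\Big]\le p(t)-p(t+2\beta).\qquad\square$$

*Proof of eq. (2) in Theorem 1.2.* Let $k=\lceil\sqrt{\ln(1/\delta)/\beta}\,\rceil$. Lemma 3.1 implies $p(t+2\beta)\le e^{-t}p(t)$. Using this at $t=2\beta,4\beta,\dots,2k\beta$ gives
$$p\big(2\beta(k+1)\big)\le e^{-\beta k(k+1)}\le\delta.$$
Since $2\beta(k+1)\le2\sqrt{\beta\ln(1/\delta)}+4\beta$ and $\Delta\le G+\beta$, eq. (3) follows.

If $\beta\le1$, the threshold in eq. (3) is at most $7\sqrt{\beta\ln(8/\delta)}$, so eq. (2) holds. If $\beta>1$, eq. (2) holds because $\Delta\le1$. $\square$

## 4 The Second Moment Bound

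Here we apply eq. (6) twice, once in each of two coordinates.

*Proof of eq. (1) in Theorem 1.2.* Let $i\ne j$. By Lemma 2.1, $g_i$ is $i$-centered and $g_j-g_j^i$ is $j$-centered. Hence
$$\mathbb E[g_ig_j]=\mathbb E\big[g_i\,(g_j-g_j^i)\big]=\mathbb E\big[(g_i-g_i^j)(g_j-g_j^i)\big]\le4\gamma^2.$$
Each of the $n$ terms with $i=j$ is at most $1$, so $\mathbb E[G^2]\le4\gamma^2+1/n$. Therefore
$$\mathbb E[\Delta^2]\le2\,\mathbb E[G^2]+2\,\mathbb E[(\Delta-G)^2]\le16\gamma^2+\frac2n.\qquad\square$$

This completes the proof of Theorem 1.2.

## 5 Generalization at the Optimal Rate

We now prove the supplementary Theorem 1.3. From [NN26a] we take the idea of bounding an exponential moment by the expected number of fixed points of a random map. That work symmetrizes to the Boolean cube and estimates the number of pairs of fixed points. We work on $Z^n$ itself and count only the fixed points that have some slack. There is never more than one of these.

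The probability of having enough slack is given by a classical identity of Daniels [Dan45]. Call a vector in $(-\infty,\infty]^n$ *$\varepsilon$-good* if, for every $k$, its $k$-th smallest entry exceeds $k\varepsilon$.

**Lemma 5.1.** *If $0\le n\varepsilon\le1$, a uniformly random point of $[0,1]^n$ is $\varepsilon$-good with probability $1-n\varepsilon$.*

*Proof.* The case $n=1$ is clear. For $n>1$, condition on the largest entry $u$, which has density $nu^{n-1}$ and must exceed $n\varepsilon$. The other entries are independent and uniform on $[0,u]$. By induction, the probability is
$$\int_{n\varepsilon}^1nu^{n-1}\Big(1-\frac{(n-1)\varepsilon}u\Big)\,du=\Big[u^n-n\varepsilon u^{n-1}\Big]_{n\varepsilon}^1=1-n\varepsilon.\qquad\square$$

The next lemma uses the standard device of sampling from a distribution by a race of exponential clocks, also known as the Gumbel-max trick.

**Lemma 5.2.** *Let $Z$ be finite, let $\mathcal P$ have full support, and let $M$ have uniform stability $\gamma$. For $\eta\ge0$, let $q_{\bar s}$ be the distribution on $Z$ with $q_{\bar s}(z)\propto\mathcal P(z)e^{-\eta M(\bar s,z)}$. If $2n\eta\gamma<1$, then*
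$$\sum_{\bar s\in Z^n}\ \prod_{i=1}^nq_{\bar s}(s_i)\le\frac1{1-2n\eta\gamma}.$$

*Proof.* Set $\varepsilon=2\eta\gamma$. For $1\le i\le n$ and $z\in Z$, let $T_{i,z}$ be independent exponential random variables, where $T_{i,z}$ has rate $\mathcal P(z)$. Define the margins
$$m_i(\bar s)\doteq\min_{z\ne s_i}\ \ln\frac{T_{i,z}\,e^{\eta M(\bar s,z)}}{T_{i,s_i}\,e^{\eta M(\bar s,s_i)}},$$
with $\min\emptyset=\infty$. Call $\bar s$ a *winner* if $(m_1(\bar s),\dots,m_n(\bar s))$ is $\varepsilon$-good.

There is at most one winner. Suppose that two winners $\bar s,\bar s'$ differ in exactly $k\ge1$ positions. At one of these positions $i$ we have $m_i(\bar s)>k\varepsilon$, and also $m_i(\bar s')>0$. Take $z=s_i'$ in the definition of $m_i(\bar s)$ and $z=s_i$ in that of $m_i(\bar s')$. The clocks cancel, leaving the contradiction
$$m_i(\bar s)+m_i(\bar s')\le\eta\big(M(\bar s,s_i')-M(\bar s',s_i')\big)+\eta\big(M(\bar s',s_i)-M(\bar s,s_i)\big)\le k\varepsilon.$$

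Now fix $\bar s$ and write $q_i=q_{\bar s}(s_i)$. The variable $T_{i,z}e^{\eta M(\bar s,z)}$ is exponential with rate proportional to $q_{\bar s}(z)$. Thus, for $a\ge0$,
$$\Pr[m_i(\bar s)>a]=\frac{q_i}{q_i+(1-q_i)e^a}\ge q_ie^{-a}\ge q_i(1-a),$$
with equality at $a=0$.

The $n$ margins are independent, so they are all positive with probability $\prod_iq_i$. Conditioned on this event they remain independent, and each stochastically dominates a uniform variable on $[0,1]$. Increasing an entry of an $\varepsilon$-good vector keeps it $\varepsilon$-good, so Lemma 5.1 gives
$$\Pr[\bar s\text{ is a winner}]\ge(1-n\varepsilon)\prod_{i=1}^nq_{\bar s}(s_i).$$
These events are disjoint for different $\bar s$, and summing over $\bar s$ proves the lemma. $\square$

*Proof of Theorem 1.3.* Suppose first that $\mathcal P$ has finite support. Restrict $Z$ to the support and set $\eta=\lambda/n$. Hoeffding's lemma [Hoe63] states that $\mathbb E[e^{\theta(X-\mathbb EX)}]\le e^{\theta^2/8}$ for every random variable $X\in[0,1]$ and real $\theta$. Hence the normalizing constant of $q_{\bar s}$ is at most $\exp(-\eta\,\mathcal E_{\mathcal P}[M(\bar s)]+\eta^2/8)$, and
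$$\prod_{i=1}^nq_{\bar s}(s_i)\ge\mathcal P^n(\bar s)\,e^{\lambda\Delta_{\bar s}(M)-\lambda^2/(8n)}.$$
Summing over $\bar s$ and applying Lemma 5.2 gives eq. (4).

For general $\mathcal P$, draw $y_1,\dots,y_N$ independently from $\mathcal P$, where $N>n$. Let $s_i=y_{J_i}$ for independent uniform indices $J_1,\dots,J_n$. The finite case, applied to the empirical distribution of $y_1,\dots,y_N$, bounds $\mathbb E[e^{\lambda D}]$ by the right side of eq. (4), where
$$D=\frac1N\sum_{r=1}^NM(\bar s,y_r)-\frac1n\sum_{i=1}^nM(\bar s,s_i).$$
Condition on any distinct values of the indices. Then $\bar s\sim\mathcal P^n$, and the mean of $D$ given $\bar s$ is $(1-n/N)\Delta_{\bar s}(M)$. By Jensen's inequality,
$$\mathbb E[e^{\lambda D}]\ge\Pr[J_1,\dots,J_n\text{ are distinct}]\cdot\mathbb E_{\bar s\sim\mathcal P^n}\big[e^{\lambda(1-n/N)\Delta_{\bar s}(M)}\big].$$
Letting $N\to\infty$ proves eq. (4).

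For eq. (5), let $\ell=\ln(2/\delta)$ and $\lambda=\min\{1/(4\gamma),\sqrt{8n\ell}\}$, with $1/0=\infty$. By eq. (4) and Markov's inequality,
$$\Pr\Big[\Delta\ge\frac\ell\lambda+\frac\lambda{8n}\Big]\le2e^{-\ell}=\delta.$$
This threshold is at most $4\gamma\ell+\sqrt{\ell/(2n)}$. $\square$
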